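# Long-Term Memory for On-line PCA in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial time algorithm for on-line Principal Component Analysis that remembers subspaces. The instances have norm at most one. The comparator splits the $T$ trials into $S$ segments and serves each from an unknown pool of $m$ subspaces of dimension $k$. For every integer $2\le s\le\log_2T$ with $S\ge(k\ln^2T)^s$, the expected regret is $O\big(\sqrt{s\,m^{1/s}\,ST}\big)$. This bound depends neither on $k$ nor on the dimension of the instances, and it extends to on-line convex optimization. Under an unproven hypothesis on planted constraint satisfaction problems, the exponent $1/s$ is optimal for polynomial time algorithms when $S=\lfloor k^a\rfloor$ with $s<a<s+1$.

## 1 Introduction

In on-line PCA the algorithm chooses a $k$-dimensional subspace of $\mathbb R^n$ in each trial and pays the squared distance from the next instance to that subspace. Warmuth and Kuzmin [WK06] showed how to compete with the best fixed subspace. They also pointed out that natural data shifts, and that an algorithm should be able to return quickly to a subspace it has used before. They proposed mixing in the average of the past parameters, which is known to give such a *long-term memory* in the expert setting [BW02], but they proved no bound for it.

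We study what a return has to cost. Suppose that the comparator has $S$ segments and uses only $m$ different subspaces. Write a regret bound as $\sqrt{c\,ST}$ and call $c$ the *cost per segment*. The regret per trial is small once the average segment is much longer than $c$.

Learning each segment from scratch costs $c=O(k)$ [NKW13]. The analysis of [BW02] does not improve on this for PCA, because it charges each switch once per dimension. Treating every sequence of subspaces as an expert gives a logarithmic cost for large $S$, but takes exponential time. The best efficient result we know of is due to Herbster, Pasteris and Tse [HPT20], who obtain $c\approx m(1+k/S)$ in a related prediction problem.

We obtain, in polynomial time and for all integers $2\le s\le\log_2T$ at once,
$$
c=O\Big(m^{1/s}\Big(s+\frac{k\ln^2T}{S^{1/s}}\Big)\Big).
$$
So recall becomes faster with experience. The cost is $O(\sqrt m)$ after about $k^2$ segments, $O(m^{1/3})$ after about $k^3$ segments, and so on down to $O(\ln m)$. Assuming that planted constraint satisfaction is hard, we show that no efficient algorithm reaches any fixed step of this staircase after a smaller power of $k$ segments.

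We start with a vector game in which the predictions are unconstrained. The main idea is to learn *an algorithm for the pool* without ever identifying the pool. If the pool were known, we could run an expert algorithm based on a polynomial potential of degree $2s$, at cost $s\,m^{1/s}$. The predictions of that algorithm are linear in a positive semi-definite matrix of moments of the pool, whose trace is about $mk^s$. A matrix exponential update can compete with all such matrices. We then convert the unconstrained predictions into random projection matrices of rank exactly $k$.

## 2 On-line PCA on Shifting Data

In trial $t=1,\dots,T$ the algorithm draws a rank $k$ projection matrix $P_t$, where $1\le k<n$. It then receives $x_t\in\mathbb R^n$ with $\|x_t\|\le1$ and incurs the loss
$$\|x_t-P_tx_t\|^2=\|x_t\|^2-\operatorname{tr}(P_tx_tx_t^\top).$$
The mean $W_t$ of $P_t$ lies in the set
$$\mathcal F=\{W:\ 0\preceq W\preceq I,\ \operatorname{tr}W=k\}.$$

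A sequence of length $T$ is an *$(m,S)$-sequence* if it takes at most $m$ distinct values and splits into at most $S$ segments on which it is constant. Its values form the *pool*. The expected regret against an $(m,S)$-sequence $U_1,\dots,U_T$ of rank $k$ projections is
$$\sum_{t=1}^T\operatorname{tr}\big((U_t-W_t)\,x_tx_t^\top\big).$$

Throughout, $T\ge2$, $1\le m,S\le T$, and $s$ is an integer with $1\le s\le\log_2T$. Our bounds use the costs
$$
c_1=m\Big(\ln^2\frac{2T}{S}+\frac{k\ln^2T}{S}\Big),\qquad
c_s=m^{1/s}\Big(s+\frac{k\ln^2T}{S^{1/s}}\Big)\quad(s\ge2).\tag{1}
$$
All constants hidden by $O(\cdot)$ are absolute. Our running times count exact arithmetic operations, with eigendecompositions available at cubic cost.

Without a limit on time the problem is easy. A set of $M$ projections gives rise to at most $M^mm^S\binom{T-1}{S-1}$ different $(m,S)$-sequences. The Randomized Weighted Majority algorithm [LW94] therefore gives the following.

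**Fact 1.** *An inefficient algorithm has expected regret $O\big(\sqrt{T(m\ln M+S\ln(emT/S))}\big)$ against all $(m,S)$-sequences from a given set of $M$ projections.*

If the instances are standard basis vectors, then the best pool consists of coordinate subspaces and $\ln M\le n$. For general instances a $1/T$-net with $\ln M=O(kn\ln T)$ suffices.

## 3 Learning the Moments of the Pool

Consider the following game in a Euclidean space $H$. In trial $t$ the algorithm predicts any vector $v_t\in H$, receives $g_t\in H$ with $\|g_t\|\le1$, and *gains* $v_t\cdot g_t$. Given $k\ge1$, call $u\in H$ *admissible* if
$$\|u\|^2\le k\quad\text{and}\quad|u\cdot g_t|\le1\ \text{ for all }t.$$
The algorithms in this section are deterministic, so $g_t$ may depend on $v_t$.

We repeatedly use the inequality
$$e^{y-y^2}\le1+y\qquad(|y|\le1/2).\tag{2}$$
Its first use is to bound the growth of a polynomial potential.

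**Lemma 1.** *Let $a\in\mathbb R$, $|d|\le1$, $r\ge4s^2$ and $Q=a^2+r+5s$. Then*
$$\big((a+d)^2+r\big)^s\le Q^s+2s\,Q^{s-1}a\,d .$$

*Proof.* Put $y=2sad/Q$. Since $Q\ge2|a|\sqrt r$, we have $|y|\le1/2$. Since $a^2\le Q$, we have $y^2\le4s^2/Q$. Therefore
$$0\le(a+d)^2+r\le Q+2ad-4s\le Q\Big(1+\frac{y-y^2}{s}\Big).$$
The $s$-th power of the right side is at most $Q^se^{y-y^2}\le Q^s(1+y)$. ∎

We first work at a single time scale $\tau$, an integer with $s\le\tau\le T$. Split the trials into consecutive *blocks* of length $\tau$, of which only the last may be incomplete. Define
$$
\rho=32\ln(2T)+9s,\qquad \eta=\frac1{16s^2(\rho\tau)^s},\qquad \kappa=m(k+1)^s,
$$
$$
\Gamma=\frac{8mT}{\tau}(9s\tau)^s+\frac{2\kappa\ln(\kappa T)}{\eta},\qquad
\theta=\Big(\frac{\Gamma}{2S}\Big)^{1/(2s)} .
$$
For a position $i$ within a block, let $r_i=4s^2+5s(\tau-i)$ and $\lambda_i=2-i/\tau$.

Algorithm 1 maintains three quantities. Its short-term memory is the sum $G$ of the gain vectors in the current block. Its long-term memory is a symmetric matrix $Y$ on the tensor power $(H\oplus\mathbb R)^{\otimes s}$, which is never reset. Finally, a small side bet with capital $b$ pays for the blocks in which $G$ becomes unusually long.

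---

**Algorithm 1** Moment Learner at Scale $\tau$

Set $Y=0$. For each block, set $G=0$ and $b=1/T$. Then for the trials at positions $i=0,1,\dots$ of the block:

1. If $\|G\|^2>32\tau\ln(2T)$, *cut* the block: predict $0$ and make no updates until the block ends.
2. Put $\xi=(G,\sqrt{r_i})$, $\ \phi=\xi^{\otimes s}$, and $\psi(g)=2s\lambda_i\,\xi^{\otimes(s-1)}\otimes(g,0)$ for $g\in H$.
3. Let $z\in H$ be the vector with $z\cdot g=\phi^\top\exp(Y)\,\psi(g)/T$ for all $g\in H$.
4. Predict $v=\theta^{1-2s}z+b\,G/(4\tau)$ and receive $g$.
5. Put $A=\tfrac12\big(\phi\,\psi(g)^\top+\psi(g)\,\phi^\top\big)$.
6. Update $Y\leftarrow Y+\eta A-\eta^2A^2$, then $b\leftarrow b\,(1+G\cdot g/(4\tau))$, then $G\leftarrow G+g$.

---

**Theorem 1.** *Let $\mathcal I$ be any set of at most $2S$ complete blocks. Assign to each $I\in\mathcal I$ a vector $u_I$ from a pool of at most $m$ admissible vectors. Then the predictions of Algorithm 1 satisfy*
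$$\sum_{I\in\mathcal I}\sum_{t\in I}u_I\cdot g_t-\sum_{t=1}^Tv_t\cdot g_t\le4S\theta+1 .$$

*Proof.* For an admissible $u$ define
$$X_u=(uu^\top\oplus1)^{\otimes s}.$$
This matrix is positive semi-definite and has trace at most $(k+1)^s$. In trials skipped because of a cut, put $A=0$ and $z=0$.

*The gain of $X_u$ in one block.* Suppose the algorithm updates at positions $0,\dots,j-1$ of the block. Let $G_i$ be the value of $G$ after $i$ updates, and let $A_i$ be the matrix formed at position $i$. Put $Q_i=(u\cdot G_i)^2+r_i$. At position $i$, with gain vector $g$ and $\psi=\psi(g)$, we have
$$
\phi^\top X_u\phi=Q_i^s,\qquad \psi^\top X_u\psi\le16s^2Q_i^{s-1},\qquad
\phi^\top X_u\psi=2s\lambda_iQ_i^{s-1}(u\cdot G_i)(u\cdot g).
$$
Lemma 1 with $r=r_{i+1}$ gives $\operatorname{tr}(X_uA_i)\ge\lambda_i(Q_{i+1}^s-Q_i^s)$. The weights $\lambda_i$ lie in $[1,2]$ and decrease in steps of $1/\tau$. Summation by parts yields
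$$
\sum_{i<j}\operatorname{tr}(X_uA_i)\ \ge\ Q_j^s-3Q_0^s+\frac1\tau\sum_{i<j}Q_i^s.\tag{3}
$$

The last sum will absorb the quadratic correction in the update. Since $\tau\ge s$, we have $r_i\le9s\tau$, and so $\|\xi\|^2\le\rho\tau$ at every update. Hence
$$\|\phi\|^2\le(\rho\tau)^s,\qquad\|\psi\|^2\le16s^2(\rho\tau)^{s-1}.$$
In particular, the eigenvalues of $\eta A_i$ lie in $[-1/2,1/2]$. Every square matrix $B$ satisfies $\big(\frac{B+B^\top}2\big)^2\preceq\frac12(BB^\top+B^\top B)$, and therefore
$$A_i^2\preceq\tfrac12\big(\|\psi\|^2\phi\phi^\top+\|\phi\|^2\psi\psi^\top\big).$$
Using $\rho\ge1$ and $Q^{s-1}\le Q^s/\tau+\tau^{s-1}$, we obtain
$$
\eta\operatorname{tr}(X_uA_i^2)\le\frac12\Big(\frac{Q_i^s}{\rho\tau}+Q_i^{s-1}\Big)\le\frac{Q_i^s}{\tau}+\frac{\tau^{s-1}}2 .
$$
Sum this over $i<j$ and subtract it from (3). As $Q_0=r_0\le9s\tau$, the result is
$$
\sum_{i<j}\operatorname{tr}\big(X_u(A_i-\eta A_i^2)\big)\ \ge\ (u\cdot G_j)^{2s}-4(9s\tau)^s.\tag{4}
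$$

*The gain of the vectors $z$.* We now index by trials. The Golden–Thompson inequality $\operatorname{tr}e^{Y+B}\le\operatorname{tr}(e^Ye^B)$ for symmetric matrices [Bha97], together with (2), gives
$$
\operatorname{tr}e^{Y_{t+1}}\le\operatorname{tr}\big(e^{Y_t}(I+\eta A_t)\big)=\operatorname{tr}e^{Y_t}+\eta T\,z_t\cdot g_t .
$$
Let $Y=Y_{T+1}$ and $\mu=\max(0,\lambda_{\max}(Y))$. The rank of $Y$ is at most $2T$, so $\operatorname{tr}(e^Y-I)\ge e^\mu-1-2T$. Summing over the trials,
$$
\eta\sum_tz_t\cdot g_t\ \ge\ \frac{e^\mu}{T}-3\ \ge\ \kappa\mu-2\kappa\ln(\kappa T).
$$
The last step uses $e^\mu/(\kappa T)\ge1+\mu-\ln(\kappa T)$ and $\kappa,T\ge2$.

Let $X$ be the sum of the matrices $X_u$ over the pool. Then $X\succeq0$ and $\operatorname{tr}X\le\kappa$, so $\kappa\mu\ge\operatorname{tr}(XY)$. Write $G_I$ for the final value of $G$ in block $I$. There are at most $2T/\tau$ blocks, so (4) gives
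$$
\sum_tz_t\cdot g_t\ \ge\ \sum_{\text{blocks }I}\ \sum_{u\in\text{pool}}(u\cdot G_I)^{2s}-\Gamma.\tag{5}
$$

*The gain of the side bet.* In each block the side bet gains its final capital minus $1/T$. At position $i$ the capital is multiplied by $1+y_i$, where $y_i=G_i\cdot g/(4\tau)\in[-1/4,1/4]$. So the capital stays positive.

Put $R^2=32\tau\ln(2T)$ and suppose that the block is cut after $j$ updates. Then $\|G_j\|>R$, while $\|G_i\|\le R$ for $i<j$. Expanding $\|G_j\|^2$ shows that $\sum_iy_i\ge(R^2-\tau)/(8\tau)$. Also $\sum_iy_i^2\le R^2/(16\tau)$. By (2), the final capital satisfies
$$\ln(bT)\ge\frac{R^2}{16\tau}-\frac18\ge2\ln T,$$
so $b\ge T\ge\tau$. Over all blocks, the side bet therefore gains at least
$$\tau\cdot(\text{number of cut blocks})-1.\tag{6}$$

*The gain of the comparator.* If $I\in\mathcal I$ is cut, then $u_I$ gains at most $\tau$ in $I$. Otherwise it gains
$$u_I\cdot G_I\le\theta+\theta^{1-2s}(u_I\cdot G_I)^{2s}.$$
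Sum these bounds over $\mathcal I$ and compare with (5) and (6). The comparator exceeds the gain of the algorithm by at most $2S\theta+\theta^{1-2s}\Gamma+1=4S\theta+1$. ∎

Since the predictions are unconstrained, we can combine time scales by adding them. Run Algorithm 1 for every power of two $\tau$ with $s\le\tau\le T/S$, and predict the sum of the predictions. If there is no such $\tau$, or if $k>T$, predict $0$.

**Theorem 2.** *For every $(m,S)$-sequence $u_1,\dots,u_T$ of admissible vectors, the summed predictions satisfy*
$$\sum_{t=1}^T(u_t-v_t)\cdot g_t=O\big(\sqrt{c_s\,ST}\big).$$

*Proof.* Note that $Sc_s\ge k\ln^2T$. If $k>T$, the trivial regret bound $T$ therefore suffices. Assume $k\le T$.

Let $\tau_0$ be the largest power of two not exceeding $T/S$. Partition each segment into maximal blocks from the scales $1,2,4,\dots,\tau_0$. A segment uses at most two blocks of each length below $\tau_0$. All segments together use at most $T/\tau_0<2S$ blocks of length $\tau_0$. So every scale contributes at most $2S$ complete blocks.

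We will use that $S\sum_\tau\sqrt\tau\le3.5\sqrt{ST}$, where the sum is over all these scales. At a scale $\tau<s$ the comparator gains at most $2S\tau\le2S\sqrt{s\tau}$. These scales contribute $O(\sqrt{sST})$ in total.

At every other scale Theorem 1 applies, and
$$
\theta\le3\sqrt{s\tau}\Big(\frac{4mT}{S\tau}\Big)^{1/(2s)}+\sqrt{(k+1)\rho\tau}\,\Big(\frac{16s^2m\ln(\kappa T)}{S}\Big)^{1/(2s)} .
$$
The first term times $S$ equals
$$3(4m)^{1/(2s)}\sqrt{sST}\,\Big(\frac{S\tau}{T}\Big)^{(s-1)/(2s)}.$$
For $s\ge2$ the last factor sums over the scales to at most $1/(1-2^{-1/4})<7$. For $s=1$ it sums to at most $\log_2(2T/S)$.

In the second term, $\rho=O(\ln T)$ and $\ln(\kappa T)\le3s\ln(2T)$. This term is therefore $O\big(\sqrt{k\tau}\,(m/S)^{1/(2s)}\ln T\big)$. Multiplied by $S$ and summed over the scales, it becomes $O\big(\sqrt{kST}\,(m/S)^{1/(2s)}\ln T\big)$.

The additive ones from Theorem 1 total $O(\sqrt{ST})$. Comparing with (1) completes the proof. ∎

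The tensor powers never have to be formed. Up to a scalar, every $\phi$ and $\psi$ has the form $f^{\otimes(s-1)}\otimes f'$, so their Gram matrix can be computed from inner products in $H\oplus\mathbb R$. In trial $t$, both $\phi$ and the range of $Y$ lie in the span of at most $2t$ such vectors. Working in an orthonormal basis of this span, we find coefficients with
$$\exp(Y)\phi=\sum_l\alpha_l\,f_l^{\otimes(s-1)}\otimes f_l'.$$
Then $z$ is the $H$-component of $(2s\lambda_i/T)\sum_l\alpha_l(f_l\cdot\xi)^{s-1}f_l'$. Each trial takes $O(T^3+T\dim H)$ operations per scale, whatever the value of $s$.

## 4 On-line PCA with Long-Term Memory

To confine the predictions to a convex set we use the reduction of Cutkosky and Orabona [CO18], written here in terms of saddle points. Let $\mathcal K,\mathcal G\subset H$ be compact and convex with $\mathcal G=-\mathcal G$. Suppose that
$$\|u\|^2\le k,\qquad\|g\|\le1,\qquad|u\cdot g|\le1\qquad\text{for all }u\in\mathcal K,\ g\in\mathcal G.\tag{7}$$
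Let $v_t$ be the prediction of Theorem 2. By the minimax theorem there are $w_t\in\mathcal K$ and $h_t\in\mathcal G$ with
$$(v_t-w_t)\cdot g\ \le\ (v_t-w_t)\cdot h_t\ \le\ (v_t-u)\cdot h_t\qquad\text{for all }u\in\mathcal K,\ g\in\mathcal G.\tag{8}$$
We predict $w_t$. On receiving $g_t\in\mathcal G$, we pass $(g_t-h_t)/2$ to the unconstrained algorithm.

**Theorem 3.** *Under (7), for all $g_1,\dots,g_T\in\mathcal G$ and every $(m,S)$-sequence $u_1,\dots,u_T$ in $\mathcal K$,*
$$\sum_{t=1}^T(u_t-w_t)\cdot g_t=O\big(\sqrt{c_s\,ST}\big).$$

*Proof.* By (8),
$$(u_t-w_t)\cdot g_t=(u_t-v_t)\cdot g_t+(v_t-w_t)\cdot g_t\le2\,(u_t-v_t)\cdot\frac{g_t-h_t}2 .$$
The vectors $(g_t-h_t)/2$ lie in $\mathcal G$, so all of $\mathcal K$ is admissible for them. Now apply Theorem 2. ∎

By linearization, Theorem 3 covers all convex losses with subgradients in $\mathcal G$. The algorithm is efficient whenever (8) can be solved efficiently.

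For PCA, let $H$ be the space of symmetric $n\times n$ matrices with the trace inner product. Let $\mathcal K=\mathcal F$ and let $\mathcal G$ be the unit ball of the trace norm. Then (7) holds, and $x_tx_t^\top\in\mathcal G$. The saddle point can be found on the eigenvalues alone. We also need Theorem 1 of [WK06]: any $w\in[0,1]^n$ with sum $k$ can be written efficiently as a convex combination of at most $n$ indicator vectors of $k$-element sets.

---

**Algorithm 2** On-line PCA with Long-Term Memory

Input: $k,T,m,S,s$. For $t=1,\dots,T$:

1. Get the prediction $V_t$ of Theorem 2 and compute an eigendecomposition $V_t=O\operatorname{diag}(v)\,O^\top$.
2. By linear programming, find a saddle point $(w,h)$ of $(v-w)\cdot h$. Here $w$ minimizes over $\{w\in[0,1]^n:\sum_iw_i=k\}$ and $h$ maximizes over $\{h:\|h\|_1\le1\}$.
3. Draw the indicator vector $p$ of a $k$-element set so that $\mathbb E\,p=w$.
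4. Predict $P_t=O\operatorname{diag}(p)\,O^\top$ and receive $x_t$.
5. Pass $\tfrac12\big(x_tx_t^\top-O\operatorname{diag}(h)\,O^\top\big)$ to the algorithm of Theorem 2.

---

**Theorem 4.** *There is an on-line PCA algorithm that is given only $n$, $k$ and $T$, runs in time polynomial in $n$ and $T$, and has the following guarantee. For all instances of norm at most one, all $m,S\le T$, and every $(m,S)$-sequence $U_1,\dots,U_T$ of rank $k$ projections,*
$$
\mathbb E\sum_{t=1}^T\|x_t-P_tx_t\|^2\ \le\ \sum_{t=1}^T\|x_t-U_tx_t\|^2+O\Big(\min_{1\le s\le\log_2T}\sqrt{c_s\,ST}\Big),
$$
*with $c_s$ as in (1).*

*Proof.* First let $m$, $S$ and $s$ be given, and run Algorithm 2. Put $W_t=O\operatorname{diag}(w)O^\top$ and $H_t=O\operatorname{diag}(h)O^\top$. Then $W_t\in\mathcal F$ is the mean of $P_t$, and $H_t\in\mathcal G$.

In the basis $O$, the diagonal of any $U\in\mathcal F$ lies in $[0,1]^n$ and sums to $k$. The diagonal of any matrix in $\mathcal G$ has 1-norm at most one. Since $V_t$, $W_t$ and $H_t$ are diagonal in this basis, the inner products in (8) involve only these diagonals. Thus $(W_t,H_t)$ satisfies (8), and Theorem 3 bounds the expected regret.

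To remove the parameters, run one copy for each $s$ and each pair $m',S'$ of numbers of the form $\min(2^i,T)$. Combine these $O(\ln^3T)$ copies by applying Randomized Weighted Majority to their expected losses, which lie in $[0,1]$. This adds $O(\sqrt{T\ln T})$ to the regret, which is absorbed because $Sc_s\ge k\ln^2T$. Some pair has $m\le m'\le2m$ and $S\le S'\le2S$, and replacing $(m,S)$ by this pair increases $Sc_s$ by a factor of at most four. ∎

## 5 Lower Bound

Fact 1 shows that a cost of $m^{1/s}$ is not forced by a lack of information. We now show that it is forced by a lack of time, provided that the following problem is hard.

Fix a linear code $C\subseteq\mathbb F_2^q$ and draw a secret $\sigma\in\mathbb F_2^N$ uniformly. A *planted sample* consists of a uniformly random tuple $(i_1,\dots,i_q)$ of distinct indices in $\{1,\dots,N\}$, together with the bits
$$y_a=\sigma_{i_a}+\omega_a+\nu_a\pmod2,\qquad a=1,\dots,q.$$
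Here $\omega$ is a uniformly random word of $C$, and the $\nu_a$ are independent noise bits, each equal to one with probability $1/100$. The indices, the word and the noise are drawn afresh for each sample. In a *null sample* the bits $y_a$ are instead independent and uniform.

**Hypothesis.** *Let $r\ge3$, $\delta>0$ and $C$ be fixed, where any $r-1$ coordinates of a random word of $C$ are independent and uniform. Then every randomized polynomial time test has advantage tending to zero, as $N\to\infty$, in distinguishing $\lfloor N^{r/2-\delta}\rfloor$ planted samples from as many null samples.*

This is a special case of the conjectured hardness of planted constraint satisfaction. Feldman, Perkins and Vempala [FPV18] prove the corresponding lower bound for statistical algorithms. The same threshold holds for refutation by sums of squares [KMOW17]. For general algorithms the statement is unproven.

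**Theorem 5.** *Assume the Hypothesis. Fix an integer $s\ge1$, a number $\delta\in(0,1)$, and a pool size $m$ that is large enough in terms of $s$. Let $q$ be the largest power of two with $2q^s\le m$, and let $k=qN$ and $S=\lfloor k^{s+1-\delta}\rfloor$. For every randomized algorithm with running time polynomial in $k$ and $T$, the following hold for all large $N$.*

*(a) In on-line PCA with $n=2k$ and $T=Sq/16$, there are a sequence of standard basis vectors and an $(m,S)$-sequence of projections for which the expected regret exceeds*
$$T/3\ \ge\ \tfrac1{24}\sqrt{m^{1/s}\,ST}.$$

*(b) Fix $\gamma\ge0$ and let $T=Sq\lceil k^\gamma\rceil$. In the game of Theorem 3 with $\mathcal K=[-1,1]^k$ and $\mathcal G$ the unit ball of the 1-norm, the worst-case expected regret against $(m,S)$-sequences exceeds $\frac1{16}\sqrt{m^{1/s}\,ST}$.*

*Proof.* Note that $q\ge m^{1/s}/4$. We take $m$ so large that $q\ge\max(16,2s+2)$.

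Let $C$ be the dual of an extended BCH code, as in [ABI86]. It is the row space of the binary matrix whose columns are
$$(1,a,a^3,\dots,a^{2s-1}),\qquad a\in\mathbb F_q,$$
with each power of $a$ written as $\log_2q$ bits. Hence $|C|\le2q^s\le m$.

Any $2s+1$ of these columns are linearly independent. Indeed, suppose that a nonempty set of at most $2s+1$ columns sums to zero. The first row forces its size to be even, so it contains between $1$ and $2s$ nonzero field elements. Their power sums vanish for the exponents $1,3,\dots,2s-1$, and by squaring for all exponents $1,\dots,2s$. This contradicts the invertibility of Vandermonde matrices.

So the Hypothesis applies with $r=2s+2$. For large $N$ we have $S\le N^{s+1-\delta/2}$. It remains to show that, for any large $N$ at which the theorem fails, the algorithm yields a test with constant advantage on $S$ samples.

(a) Label the standard basis of $\mathbb R^n$ as $e_{a,i,y}$, where $a\le q$, $i\le N$ and $y\in\mathbb F_2$. Turn each sample into a segment by choosing $q/16$ distinct slots $a$ in uniformly random order and presenting the instances $e_{a,i_a,y_a}$. The test runs the algorithm and answers "null" with probability equal to its average loss.

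In the planted case, associate with each $\omega\in C$ the subspace spanned by the $k$ vectors $e_{a,i,\sigma_i+\omega_a}$. Serve each segment with the subspace of the word used in its sample. This is an $(m,S)$-sequence, and it incurs loss only where a noise bit is one. If the regret is always at most $T/3$, then the expected average loss of the algorithm is at most $1/100+1/3<0.35$.

In the null case, condition on the past instances and on the random bits of the algorithm. After $j<q/16$ trials of the current segment, the next instance is uniform over $2(q-j)(N-j)$ basis vectors. For $N\ge q$ this number is at least $2k(15/16)^2$. The diagonal of $P_t$ is nonnegative and sums to $k$. So the expected loss in the trial is at least $1-\frac12(16/15)^2>0.43$.

The test thus has advantage at least $0.08$. Finally, $T/3=\sqrt{qST}/12\ge\sqrt{m^{1/s}ST}/24$.

(b) Label the coordinates of $\mathbb R^k$ by the pairs $(a,i)$. Put $D=\lceil k^\gamma\rceil$ and $\beta=1/(4\sqrt D)$. For each sample and each slot $a$, present a run of $D$ gain vectors $\pm e_{a,i_a}$, whose signs are independent with mean $\beta(-1)^{y_a}$.

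Let $Z\in[-1,1]$ be the average over all trials of $(-1)^{y_a}w_t(a,i_a)$, where $a$, $i_a$ and $y_a$ belong to the current run. The expected gain of the algorithm is $\beta T\,\mathbb EZ$. The test answers "planted" with probability $(1+Z)/2$.

In the planted case, use the pool of vectors $u_\omega(a,i)=(-1)^{\sigma_i+\omega_a}$, with one segment per sample. This comparator gains $0.98\,\beta T$ in expectation. A regret of at most $\beta T/2$ therefore forces $\mathbb EZ\ge0.48$.

In the null case, the algorithm learns about $y_a$ only from the earlier signs of the current run. The two possible laws of one sign have relative entropy $\beta\ln\frac{1+\beta}{1-\beta}\le\frac83\beta^2$. By Pinsker's inequality,
$$\mathbb EZ\le\sqrt{\tfrac43D\beta^2}<0.3.$$
The test thus has advantage at least $0.09$. Finally, $\beta T/2=\sqrt{qST}/8\ge\sqrt{m^{1/s}ST}/16$. ∎

## 6 Some Special Cases

Fix a large pool size $m$ and let $k$ grow, with $S=\lfloor k^a\rfloor$ and $T$ polynomial in $k$. The table compares the cost per segment achieved by Theorems 3 and 4 with the conditional lower bound of Theorem 5.

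| Number of segments | Achieved cost | Lower bound in polynomial time |
|---|---|---|
| $1<a<2$ | $O(m\ln^2(2T/S))$ | $\Omega(m)$ |
| $2<a<3$ | $O(m^{1/2})$ | $\Omega(m^{1/2})$ |
| $3<a<4$ | $O(m^{1/3})$ | $\Omega(m^{1/3})$ |
| $s<a<s+1$, $s\ge2$ | $O(s\,m^{1/s})$ | $\Omega(m^{1/s})$ |

For PCA and $s\ge2$, this determines up to a factor $O(s)$ how long the segments must be before an efficient algorithm can guarantee regret below $T/3$. For linear optimization over the cube, it determines the efficiently achievable regret up to a factor $O(\sqrt s)$ at all the horizons of Theorem 5(b).

On the sequences of Theorem 5(a), the inefficient algorithm of Fact 1 has cost $O(\ln m)$. Under the Hypothesis, efficient recall of a subspace is thus exponentially more expensive than unrestricted recall in this regime. There is no such gap for single experts [BW02].

At the two extremes of Theorem 4 we recover familiar rates. For constant $m$, the choice $s=1$ gives regret $\sqrt{T(k+S)}$ up to logarithmic factors, so the dimension is paid for only once. For $m\ge4$, $s=\lfloor\log_2m\rfloor$ and $S\ge(k\ln^2T)^s$, the regret is $O(\sqrt{ST\ln m})$. This is the bound obtained by restarting Weighted Majority when both the pool and the segment boundaries are known.

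## 7 Conclusions

We have given on-line PCA a provable long-term memory by learning the moments of the pool. Earlier bounds for shifting subspaces [WK08, YL19] do not benefit from recurring subspaces. The long-term memory algorithms for experts [BW02, ZLDW19] keep a weight for every expert, which is infeasible here.

The closest earlier work is [HPT20]. It uses matrix exponential updates, in the spirit of [HKS12], to predict binary labels with a switching pool of functions from a kernel space. With $k$ as the squared norm, its complexity term is $m(k+S)$ up to logarithmic factors. Our case $s=1$ should be regarded as a version of that result with constrained predictions. What is new here are the cases $s\ge2$, in which the cost is sublinear in $m$, and the matching conditional lower bound.

Several ingredients are borrowed. Polynomial potentials come from [GLS01, CL03]. The matrix update is from [TRW05], with a quadratic correction as in [SL14]. The side bet is a form of coin betting [OP16]. Dyadic covers are used for adaptive regret in [DGS15], and the addition of unconstrained learners is from [Cut19]. A similar trade between the degree of the moments and a root of the number of components is known for clustering independent samples from mixtures [HL18, KSS18]. The use of random constraint satisfaction to show that efficient learners need more data goes back to [DLS13].

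Some questions remain open. Our bounds grow with $T$, whereas those of [WK06] grow only with the loss of the comparator. Our algorithm stores all past trials, and we have not tested it on data. It would also be interesting to derive Theorem 5 from a single fixed problem, such as noisy 3-XOR.
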